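# A Separator Theorem for Optimal Transport: Constant Communication Rounds in Fixed Dimension When One Cloud Is Diffuse

Claude

*Autonomous unpublished manuscript*

## Abstract

When entropic optimal transport (EOT) is spread over several machines, every Sinkhorn iteration requires an exchange of data. We show that a constant number of exchanges can suffice to reach a prescribed marginal residual. We consider squared-Euclidean cost on $N$ points in a unit cube of fixed dimension. One cloud is arbitrary. The other must be *diffuse*: examples are a sample from a bounded density, and a lattice whose spacing is at most the blur. The regularization may be any inverse power of $N$.

Our main tool is a separator theorem. After a small loss of mass, a coarse solution splits the problem into subproblems that never interact again and can themselves be split. For every $\delta>0$ there is $c>0$ such that machines with $N^\delta$ words of memory reach any residual $\tau\ge N^{-c}$ deterministically, in $O(1)$ rounds and with $O(N)$ words of communication. This volume is optimal in the worst case. For equal-size, equal-weight clouds with polynomially bounded precision, the method also matches a $1-\tau$ fraction of the points, at exactly the minimum cost for the points it covers. The bounds are asymptotic, and we report no implementation.

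## 1 Introduction

Entropic regularization (Cuturi, 2013) has made optimal transport practical on very large point clouds. FlashSinkhorn 2 (FS2) of Ye et al. (2026) transports $1.34\times10^8$ strongly clustered particles to a lattice on one GPU. It reaches a marginal residual below 0.01 at a blur of one lattice spacing. Its authors name two obstacles to reaching $10^{10}$ points: the data must be divided among several GPUs, and the search for relevant pairs must become subquadratic.

Dividing the data turns iterations into rounds of communication. The FS2 run took 560 fine updates, and the standard worst-case bound for Sinkhorn grows like $1/(\varepsilon\tau)$ (Dvurechensky et al., 2018). It would be better to divide the *problem*, so that each machine finishes alone. Three difficulties arise. First, separately computed potentials must fit together, since one mismatch across a boundary can create an exponentially large plan entry. Second, a transport plan need not have a cheap cut. Third, clustering in one cloud carves the other into thin curved regions, so an argument that works for the first cut may fail for the next.

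We resolve these difficulties in every fixed dimension, provided that one of the two clouds is diffuse (Definition 1). The other may have any geometry. The contributions are:

- **A separator theorem.** A coarse solution yields a cut that loses little mass and leaves a margin between the parts. The parts fit in boxes of comparable total volume, which lets the cut be repeated (Theorem 1).
- **Constant rounds and optimal communication.** For $\varepsilon\ge N^{-O(1)}$ and tolerances down to a small inverse power of $N$, EOT takes $O(1)$ rounds and $O(N)$ words (Theorem 3). Up to constants, no algorithm communicates less in the worst case (Proposition 4). With few machines, each point moves only once.
- **No quadratic search.** With another parameter choice, the method takes $N^{1+o(1)}$ operations when $1/\tau$ and the diffuseness constant are $N^{o(1)}$. It also gives exactly optimal partial matchings for inputs of polynomial precision (Theorem 4).

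To our knowledge, no constant-round algorithm with sublinear memory per machine was known for this problem, even at a fixed tolerance.

## 2 Background and Related Work

### 2.1 Entropic OT and Diffuse Clouds

Let $X=(x_i)_{i\le n}$ and $Y=(y_j)_{j\le m}$ lie in $[0,1]^d$, with positive probability weights $a,b$. Put $N=n+m$ and let $0<\varepsilon\le1$. The *blur* is $\sqrt\varepsilon$. Potentials $f,g$ define a *slack*, a plan and a residual:
$$
S_{ij}=\|x_i-y_j\|^2-f_i-g_j,\qquad P_{ij}=a_ib_je^{-S_{ij}/\varepsilon},
$$
$$
R=\max\big(\|P\mathbf 1-a\|_1,\ \|P^\top\mathbf 1-b\|_1\big).
$$
The task, as in FS2, is to find potentials with $R\le\tau$. The residual counts all $nm$ pairs.

**Definition 1.** For $\Lambda\ge1$, the cloud $Y$ is *$\Lambda$-diffuse at $\varepsilon$* if
$$
b(K)\le\Lambda\,(\operatorname{vol}K+1/N)
$$
for every convex set $K$ that contains a ball of radius $\sqrt\varepsilon$.

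The two clouds may be exchanged, so it does not matter which one is diffuse.

**Proposition 1.** *Let $\Lambda_0\ge1$.*

*(i) If every cube of side $\sqrt\varepsilon$ has $b$-mass at most $\Lambda_0\varepsilon^{d/2}$, then $Y$ is $O(\Lambda_0)$-diffuse at $\varepsilon$.*

*(ii) Let $Y$ consist of $m=\Theta(N)$ independent points of equal weight, whose densities have average at most $\Lambda_0$. With probability at least $1-1/N$, it is $O(\Lambda_0+\log N)$-diffuse at every $\varepsilon$. This persists after rounding to a grid of mesh at most $1/N$.*

The proof is in Appendix A.1. Part (i) covers the lattice in the cosmological experiment of FS2. Part (ii) covers samples from a bounded density and randomly jittered lattices. The cloud $X$ may depend on $Y$.

We use the massively parallel model. There are $O(N^{1-\delta})$ machines with $O(N^\delta)$ words each. In a round, each machine computes locally and then sends and receives $O(N^\delta)$ words. Each potential must be delivered to the machine that supplied its point. Arithmetic, rounding, $\exp$ and $\log$ have unit cost. Sorting and prefix sums take $O(1/\delta)$ rounds deterministically (Goodrich, 1999; Goodrich et al., 2011).

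### 2.2 Multiscale and Parallel Solvers

Multiscale solvers use a coarse solution to initialize global fine iterations (Schmitzer, 2019; Feydy et al., 2019; Ye et al., 2026). Domain decomposition alternates between overlapping partitions until it converges (Bonafini and Schmitzer, 2021). Hierarchical Refinement (Halmos et al., 2025) is closest to our method in form, since it splits from the top down. Its guarantee presupposes optimal solutions of nonconvex low-rank subproblems.

The closest result on rounds is by Andoni et al. (2014). They approximate the *cost* of Euclidean transport within a relative error, in constant rounds and for arbitrary low-dimensional clouds. They do not treat squared cost or produce potentials at a given blur. The parallel algorithm of Lahn et al. (2023) has an additive cost guarantee and a round count polynomial in the inverse error. Potentials that meet a residual must resolve the cost at scale $\varepsilon$, which here may be $N^{-O(1)}$.

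### 2.3 Additional Related Work

For arbitrary clouds, the attention algorithm of Huang and Chen (2026) evaluates one Sinkhorn half-step in expected time $\tilde O(N^{2-2/(\lceil d/2\rceil+1)})$. Jacobs and Phillips (2026) solve unregularized transport on an $N$-point grid sequentially in time $N^{1+1/d+o(1)}$.

Our proof combines several known ideas:

- Trading unmatched mass for bounded dual movement comes from scaling algorithms for matching (Gabow and Tarjan, 1989; Duan and Pettie, 2014).
- Shifted grids are used as in Arora (1998).
- Convex functions have small subdifferentials at most points. Carlier et al. (2024) quantify this for transport maps.
- Our merging step adapts economic cap coverings (Ewald et al., 1970; Bárány and Larman, 1988), which Arya et al. (2017) use hierarchically. We apply it in the coordinates $x+y$ of Minty (1962).

The new step is a cut that controls the lost mass, the dual margin and the volume together.

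## 3 Recursive Separation: Algorithm and Analysis

Two facts drive the solver. Once most of the mass can be matched at small slack, potentials need only small corrections, at the price of a little more unmatched mass. In addition, most points of a diffuse cloud have all their nearly tight partners close together. The second fact provides a cut with a margin, and the first ensures that later corrections never use up that margin. Appendix A contains the proofs.

Fix a small parameter $t$ such that $1/t$ is a perfect square, and set
$$
s_k=d\,t^k,\qquad r_k=s_k/t,\qquad w_k=s_k/t^5,\qquad L=\min\{k\ge0:t^{k+9}<\varepsilon\}.
$$
At level $k$, these three scales are the slack already attained, the permitted correction, and the range of slacks in a subproblem. Note that $L\le\log(1/\varepsilon)/\log(1/t)$, and that $\varepsilon\le t^k$ for $k\le L$.

A *level-$k$ piece* consists of nonempty sets $A\subseteq X$ and $B\subseteq Y$ and a parallelepiped $K$ such that:

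- **(P1)** $K$ contains $B$ and a ball of radius $t^{k/2}/2$.
- **(P2)** $2|\langle x-x',y-y'\rangle|\le w_k$ for all $x,x'\in A$ and $y,y'\in K$.
- **(P3)** $0\le S\le2w_k$ on $A\times B$.

A piece is a *leaf* if $k=L$ or $(t^4/2)^d\operatorname{vol}K<1/N$.

**Algorithm 1: Recursive separation.**

1. Set $f=g=0$ and discard all points of weight below $t/N$. The other points and $K=[0,1]^d$ form the level-0 piece.
2. For $k=0,\dots,L$, treat all level-$k$ pieces independently:
   - If the piece is not a leaf, run a coarse update (Section 3.1) and cut it into level-$(k+1)$ pieces (Section 3.2).
   - If it is a leaf, solve it (Section 3.3).
3. Give every discarded point the potential $-4r_0$, and return $(f,g)$.

The analysis follows a *partial plan*, meaning a matrix $\gamma\ge0$ with row sums at most $a$ and column sums at most $b$. Its mass is $|\gamma|$. It is *$s$-tight* if $S\le s$ on its support.

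### 3.1 Coarse Updates

Write $K=y_0+G[-1,1]^d$ and pick $x_0\in A$. The *normalized coordinates* of the piece are
$$
\tilde x=2G^\top(x-x_0)/w_k,\qquad \tilde y=G^{-1}(y-y_0).
$$
By (P1) and (P2), they lie in $[-1,1]^d$. Expanding the square gives
$$
S_{ij}/w_k=\varphi_i+\psi_j-\langle\tilde x_i,\tilde y_j\rangle, \tag{1}
$$
where we take $\varphi=0$ at $x_0$. By (P3), all $\varphi_i$ and $\psi_j$ are $O(1)$.

Now group the vectors $(\tilde x_i,\varphi_i)$ and $(\tilde y_j,\psi_j)$ by a grid of mesh $\Theta(\eta/w_k)$, chosen so that $S$ varies by at most $\eta$ on each pair of groups. We call these groups *cells of resolution $\eta$*. There are $O((w_k/\eta)^{d+1})$ of them. A cell is summarized by its mass and one of its points, its *representative*. We write $S_{IJ}$ for the slack between the representatives of cells $I$ and $J$.

A *coarse update* solves the linear program
$$
\max\ \sum_Ia_Iu_I+\sum_Jb_Jv_J\quad\text{subject to}\quad u_I+v_J\le S_{IJ},\quad u_I\le r_k,\quad v_J\le r_k. \tag{2}
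$$
It then adds $u_I-\eta$ to $f_i$ for $i\in I$, and $v_J$ to $g_j$ for $j\in J$. Algorithm 1 uses $\eta=s_{k+1}/2$.

**Proposition 2.** *Let $\eta\le s_k$. A coarse update changes each potential by at most $2r_k$ and keeps $S\ge0$ on the piece. If the piece carried an $s_k$-tight partial plan $\gamma$, it afterwards carries a $2\eta$-tight partial plan of mass at least $(1-t)|\gamma|$.*

The proof is in Appendix A.2.

### 3.2 Cuts

The cut uses the same cells and the updated potentials. We work in normalized coordinates and drop the tildes. Call a source cell $I$ and a target cell $J$ *linked* if $S_{IJ}\le r_k$. Let $\theta=t/\lambda^2$, where $\lambda$ is a large integer that depends only on $d$.

**Split.** Lay a grid of cubes of side $\theta$ over the source representatives, shifted by $\omega(1,\dots,1)$. Choose $\omega\in[0,\theta)$ to minimize the mass of the target cells that are linked to more than one cube. Discard those cells, and then all cells left without a link. Each surviving cell now belongs to exactly one cube.

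**Measure.** With $i$ ranging over all source representatives, define
$$
\Psi(y)=\max_i\big(\langle x_i,y\rangle-\varphi_i\big),\qquad H_i(y)=\varphi_i+\Psi(y)-\langle x_i,y\rangle\ge0.
$$
In each cube with surviving cells, choose one surviving source representative $i$ and put
$$
D_i=\{y\in[-1,1]^d:H_i(y)\le3d\theta\},\qquad Z_i=x_i+D_i+[-\sqrt\theta,\sqrt\theta]^d.
$$
Find a point $z_i$ and an origin-symmetric parallelepiped $E_i$ with
$$
z_i+E_i/\beta\subseteq Z_i\subseteq z_i+E_i, \tag{3}
$$
where $\beta$ depends only on $d$. These are obtained from a largest simplex in $Z_i$, whose dilate by $d+2$ about its centroid contains $Z_i$. The *core* of the cube is $z_i+E_i/(2\beta)$.

**Merge.** Choose a maximal family of cubes with disjoint cores, called *leaders*. Attach every other cube to a leader whose core meets its own. For a leader with representative $l$, the surviving points of its cube and of the attached cubes form one child. The parallelepiped of this child is $K'=z_l-x_l+\lambda E_l$.

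Merging is needed because the targets of one cube can form a curved shell that fills little of its convex hull. The small cube added in $Z_i$ keeps $K'$ thick enough for Definition 1 to apply again.

**Theorem 1 (separator theorem).** *Let $Y$ be $\Lambda$-diffuse at $\varepsilon$, and let $t$ be small enough in terms of $d$. Take a level-$k$ piece $(A,B,K)$ that is not a leaf, and cut it after its coarse update. The children are level-$(k+1)$ pieces with disjoint point sets, and:*

*(i) $S_{ij}\ge r_k/2$ whenever $x_i$ and $y_j$ lie in different children.*

*(ii) Every $s_{k+1}$-tight partial plan on $A\times B$ has mass $O(\Lambda t\operatorname{vol}K)$ outside the children.*

*(iii) The parallelepipeds of the children have total volume $O(\operatorname{vol}K)$.*

*The constants depend only on $d$.*

The proof is in Appendix A.3. Part (ii) charges the loss to volume, and part (iii) lets the volume grow by only a constant factor while the scale falls by $t$. Nothing is assumed about the distribution of $X$.

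### 3.3 Leaves

A leaf with $a(A)>b(B)/t$ is discarded. In any other leaf we form cells of resolution $t\varepsilon$ and solve
$$
\max_{|u_I|,\,|v_J|\le r_k}\ \sum_Ia_Iu_I+\sum_Jb_Jv_J-\varepsilon\sum_{I,J}\bar P_{IJ},\qquad \bar P_{IJ}=a_Ib_Je^{(u_I+v_J-S_{IJ})/\varepsilon}. \tag{4}
$$
We add $u_I$ and $v_J$ to the potentials of the points in their cells.

**Proposition 3.** *Suppose that the leaf carries an $s_k$-tight partial plan $\gamma$. At the optimum of (4), the row and column residuals of $\bar P$ sum to at most*
$$
a(A)+b(B)-2|\gamma|+O\big(t\log(N/t)\big)\,a(A).
$$

The proof is in Appendix A.4. Together, the three steps give the guarantee for the solver.

**Theorem 2.** *For every $d$ there is a constant $\Gamma$ with the following property. Let $Y$ be $\Lambda$-diffuse at $\varepsilon$, let $X$ be arbitrary, and let $t\le1/(\Gamma\Lambda\log N)$. Then Algorithm 1 returns potentials with*
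$$
R\le\Gamma t\,\big(\Lambda\Gamma^{L}+\log(N/t)\big). \tag{5}
$$
*Every piece that is not discarded has at most $t^{-\Gamma}$ cells. It is processed deterministically from their summaries in $t^{-\Gamma}\log^{\Gamma}(2N/\varepsilon)$ operations.*

The proof is in Appendix A.5.

## 4 Communication and Work

No information passes between sibling pieces or from a child to its parent. When $t$ and $\varepsilon$ are both inverse powers of $N$, the number of levels is constant. Appendix B proves the following consequences.

**Theorem 3.** *Fix $d$, $\kappa>0$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for large $N$. Let $N^{-\kappa}\le\varepsilon\le1$ and $0<\tau\le1$. Let $X$ be arbitrary and let $Y$ be $\Lambda$-diffuse at $\varepsilon$, with $\Lambda/\tau\le N^c$. Potentials with $R\le\tau$ can be computed deterministically in each of these ways.*

*(a) **Many machines.** With $O(N^\delta)$ words per machine, they take $O(1)$ rounds, $O(N)$ words of communication and $O(N^{1+\delta})$ operations.*

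*(b) **One shuffle.** Let $p\le N^{(1-\delta)/4}$ machines hold $N/p$ points each. They first exchange $O(p^3N^\delta)=o(N)$ words in $O(1)$ rounds. Each point then moves at most once, and no machine receives more than $N/p+N/p^2$ points. Every machine finishes alone and sends the potentials back.*

*(c) **Streaming.** One machine with $O(N^\delta)$ words computes the potential of any requested point in $O(1)$ passes over the input. Separate requests return entries of the same solution.*

*(d) **Sequential.** If $\Lambda/\tau=N^{o(1)}$, then $N^{1+o(1)}$ operations suffice.*

The recursion also applies without regularization.

**Theorem 4.** *Fix $d$, $\kappa$ and $\delta$ as above. There is $c>0$ such that the following holds for large $N$. Let $n=m$, let all weights be $1/n$, and let all coordinates be multiples of $1/\Delta$ for an integer $\Delta\le N^\kappa$. Suppose that $Y$ is $\Lambda$-diffuse at $1/(n\Delta^2)$, with $0<\tau\le1$ and $\Lambda/\tau\le N^c$. Within the bounds of Theorem 3(a), one can find a matching of at least $(1-\tau)n$ pairs that has minimum cost among all perfect matchings of the points it covers. If $\Lambda/\tau=N^{o(1)}$, it can also be found in $N^{1+o(1)}$ operations.*

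For fixed-point inputs of $O(\log N)$ bits, the words in Theorem 3(a) have $O(\log N)$ bits. The total of $O(N\log N)$ bits cannot be reduced in general, however many rounds are allowed.

**Proposition 4.** *Let $n=4m$ and $\varepsilon=n^{-5}$, with uniform weights. Let $x_i=(i/n,0,\dots,0)$, and draw $Y$ independently and uniformly from the grid of mesh $n^{-5}$ in $[0,1)^d$. One party holds $Y$, and the other holds $X$ and must output $f$. Any protocol that attains $R\le1/12$ with probability at least $1/2$ communicates $\Omega(N\log N)$ bits in the worst case.*

By Proposition 1, this $Y$ is $O(\log N)$-diffuse with high probability.

## 5 Conclusion and Limitations

In fixed dimension, transport between an arbitrary cloud and a diffuse one separates into independent subproblems after a small loss of mass. For inverse-polynomial regularization and moderate tolerance, this gives constant rounds and linear communication. It answers both scaling questions raised by FS2, in an asymptotic sense, for the setting of its largest experiment.

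The exponent $\Gamma$ is large and has not been optimized, so the theorems do not predict a speedup at present problem sizes. The dependence on $1/\tau$ is polynomial. We control the marginal residual, and do not obtain exact marginals or a relative approximation of the transport cost. The case in which neither cloud is diffuse is not covered.

**AI use statement.** This paper was written by Claude, an AI model. No experiments were run.

## Appendix A: Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

(i) The cubes of a $\sqrt\varepsilon$-grid that meet $K$ lie within distance $\sqrt{d\varepsilon}$ of $K$. They therefore lie in the dilate of $K$ by $1+\sqrt d$ about the centre of its ball. Hence $b(K)\le\Lambda_0(1+\sqrt d)^d\operatorname{vol}K$.

(ii) We may assume that $K$ meets the unit cube. Put
$$
K^+=(K\cap[0,1]^d)+[-1/N,1/N]^d.
$$
This set contains every point that lies in $K$ before or after rounding, and its volume is at most $\operatorname{vol}K+O(1/N)$.

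Enclose $K^+$ in a simplex of volume $O(\operatorname{vol}K^+)$ and diameter $O(1)$. The simplex contains a ball of radius $1/N$. Double it about the centre of that ball and round its vertices to $N^{-2}\mathbb Z^d$. For large $N$, the result $T$ still contains $K^+$ and has volume $O(\operatorname{vol}K+1/N)$.

There are $N^{O(1)}$ possible simplices $T$. By the Chernoff bound and a union bound, with probability at least $1-1/N$ each contains $O(m\Lambda_0\operatorname{vol}T+\log N)$ points. Divide by $m$. ∎

### A.2 Proof of Proposition 2

Since $S_{IJ}\ge0$ and $v_J\le r_k$, any $u_I<-r_k$ could be raised to $-r_k$. An optimum of (2) thus has $|u_I|\le r_k$, and likewise $|v_J|\le r_k$. Each potential changes by at most $r_k+\eta\le2r_k$.

For $i\in I$ and $j\in J$, the new slack lies between $S_{IJ}-u_I-v_J$ and $S_{IJ}-u_I-v_J+2\eta$. In particular, it is nonnegative.

Up to an additive constant, the dual of (2) is
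$$
\min\ \sum_{I,J}(S_{IJ}-2r_k)\,\gamma'_{IJ}\quad\text{over partial plans }\gamma'\text{ between cells}. \tag{6}
$$
Summing $\gamma$ over cells gives a feasible point supported where $S_{IJ}\le s_k+\eta\le2s_k$. An optimal $\gamma'$ therefore satisfies
$$
-2r_k|\gamma'|\le(2s_k-2r_k)|\gamma|,
$$
that is, $|\gamma'|\ge(1-t)|\gamma|$. By complementary slackness, $u_I+v_J=S_{IJ}$ on its support. The matrix $\gamma'_{IJ}a_ib_j/(a_Ib_J)$ is the required partial plan. ∎

### A.3 Proof of Theorem 1

We use normalized coordinates, in which the link threshold is $r_k/w_k=t^4$. Each point is within $O(t^6)$ of its representative.

Since $S\ge0$, equation (1) gives $\psi_j\ge\Psi(y_j)$, and hence $H_i(y_j)\le S_{ij}/w_k$. Each $H_i$ is convex and $O(1)$-Lipschitz. Thus, if the cell represented by $i$ is linked to $J$,
$$
H_i(y)=O(t^4)\quad\text{for every }y\text{ within }O(t^4)\text{ of a point of }J. \tag{7}
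$$
We first fix $\lambda$, and then take $t$ so small that these $O(t^4)$ terms are at most $\theta$.

**Margin.** Surviving cells that belong to different cubes are not linked. The slack between their points is at least $r_k-s_{k+1}/2\ge r_k/2$. This proves (i).

**Lost mass.** A pair with slack at most $s_{k+1}$ joins linked cells. If its target cell is linked to only one cube, both cells survive and enter the same child. It therefore suffices to bound the mass of the target cells linked to several cubes.

Divide $[-1,1]^d$ into boxes of side $t^4$. In the original coordinates, each is a copy of $K$ scaled by $t^4/2$. Because the piece is not a leaf, each box has volume at least $1/N$. Also $k<L$, so $\varepsilon\le t^{k+9}$, and each box contains a ball of radius $t^{4+k/2}/4\ge\sqrt\varepsilon$. By Definition 1, the mass of a box is at most $2\Lambda$ times its original volume.

Let $y$ be the lowest corner of a box and $e$ a coordinate vector. Put
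$$
\Delta_e(y)=\Psi(y+t^2e)+\Psi(y-t^2e)-2\Psi(y)\ge0.
$$
Suppose that the box contains a point of $J$, and that $i,i'$ represent cells linked to $J$. By the definition of $\Psi$,
$$
\Psi(y\pm t^2e)\ge\Psi(y)-H_i(y)\pm t^2\langle x_i,e\rangle.
$$
Add the plus inequality for $i$ to the minus inequality for $i'$, and use (7):
$$
\langle x_i-x_{i'},e\rangle\le t^{-2}\big(\Delta_e(y)+O(t^4)\big).
$$
For a uniformly random shift $\omega$, the probability that $J$ is linked to several cubes is therefore at most
$$
\frac1{\theta t^2}\sum_e\big(\Delta_e(y)+O(t^4)\big).
$$

A line of corners parallel to $e$ has $2t^{-4}$ points. Along it, the sum of $\Delta_e$ telescopes to $2t^{-2}$ first differences of $\Psi$, each of size at most $t^2$. The average of $\Delta_e$ over all corners is thus at most $t^4$.

Summing over boxes, the expected mass linked to several cubes is
$$
O\big(\Lambda\operatorname{vol}K\cdot t^2/\theta\big)=O(\lambda^2\Lambda t\operatorname{vol}K).
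$$
The best shift does at least as well. This proves (ii).

**Volume.** The cores of the leaders are disjoint and lie in $[-3,3]^d$. Each $K'$ is a translate of a core dilated by $2\beta\lambda$. Their total volume is at most $(6\beta\lambda)^d$ times that of $[-1,1]^d$. Volume ratios do not depend on the coordinates, so (iii) follows.

It remains to show that the children are pieces. In the rest of the proof, implied constants do not depend on $\lambda$.

**The targets of a cube lie in $D_i$.** Let $i$ be the chosen representative of the cube, and let $y$ be one of its surviving targets. By (7), some representative $i'$ in the same cube has $H_{i'}(y)=O(t^4)$.

The function $H_i-H_{i'}$ is affine with gradient $x_{i'}-x_i$, so it varies by at most $2d\theta$ on $[-1,1]^d$. At a target representative linked to $i$, it is at most $t^4$. Hence $H_i(y)\le2d\theta+O(t^4)\le3d\theta$.

**Cubes with meeting cores are compatible.** Define
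$$
\hat H_i(z)=\min_{y\in[-1,1]^d}\Big(H_i(y)+\tfrac12\|z-x_i-y\|^2\Big).
$$
Then $\hat H_i\ge0$ everywhere, and $\hat H_i\le4d\theta$ on $Z_i$. Expanding the square gives
$$
\hat H_i(z)=\varphi_i+\tfrac12\|x_i\|^2-\langle x_i,z\rangle+\min_{y\in[-1,1]^d}\Big(\Psi(y)+\tfrac12\|z-y\|^2\Big).
$$
So $\ell=\hat H_l-\hat H_i$ is affine, with gradient $x_i-x_l$.

Let $l$ be the leader of $i$, where $l=i$ is allowed, and let $z$ lie in both cores. Then $|\ell(z)|\le4d\theta$. Moreover $\ell\ge-4d\theta$ on $Z_i$, which contains $z+E_i/(2\beta)$ by (3). Since $E_i$ is symmetric, $|\langle x_i-x_l,v\rangle|\le16d\beta\theta$ for all $v\in E_i$. Exchanging $i$ and $l$ gives the same bound on $E_l$, so
$$
|\langle x_i-x_l,v\rang| =O(\theta)\quad\text{for all }v\in E_i\cup E_l. \tag{8}
$$

Each $E_i$ is symmetric, convex, and contains a translate of $[-\sqrt\theta,\sqrt\theta]^d$. It therefore contains that cube itself. Also $Z_i\subseteq z+2E_i$. With (8), these two facts give
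$$
\|x_i-x_l\|=O(\sqrt\theta),\qquad \hat H_l=O(\theta)\ \text{ on }Z_i. \tag{9}
$$

**Property (P1).** Let $y\in D_i$ and apply (9) at $x_i+y\in Z_i$. This gives $y'\in[-1,1]^d$ with $\|y-y'\|=O(\sqrt\theta)$ and $H_l(y')\le\alpha\theta$, for a constant $\alpha\ge1$.

Let $y^\circ$ be a target representative linked to $l$, so that $H_l(y^\circ)\le\theta$. By convexity, both $y^\circ$ and $y^\circ+(y'-y^\circ)/\alpha$ lie in $D_l$. Since $D_l\subseteq z_l-x_l+E_l$, we obtain
$$
y'\in z_l-x_l+(1+2\alpha)E_l.
$$
Also $y-y'\in O(1)\,E_l$. Hence $y\in K'$ once $\lambda$ is large enough, and $K'$ contains all targets of the child.

Because $\lambda\sqrt\theta=\sqrt t$, the set $K'$ contains a copy of $K$ scaled by $\sqrt t$. In the original coordinates, it thus contains a ball of radius $t^{(k+1)/2}/2$.

**Property (P2).** Every source $x$ of the child is within $O(\theta)$ of the chosen representative $x_i$ of its cube. By (3), $E_l$ has diameter $O(1)$. With (8), this gives $|\langle x-x_l,v\rangle|=O(\theta)$ for all $v\in E_l$.

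Since $K'-K'=2\lambda E_l$, any two sources $x,x'$ of the child and any $y,y'\in K'$ satisfy
$$
|\langle x-x',y-y'\rangle|=O(\lambda\theta)=O(t/\lambda).
$$
This is at most $t$ for large $\lambda$. In the original coordinates, it is (P2) with $w_{k+1}=tw_k$.

**Property (P3).** The slack is nonnegative by Proposition 2. Take $x_i$ and $y_j$ in one child. Every surviving cell has a link within its cube, so the child contains $y_{j'}$ and $x_{i'}$ with $S_{ij'}\le2r_k$ and $S_{i'j}\le2r_k$. By (P2),
$$
S_{ij}\le S_{ij}+S_{i'j'}\le S_{ij'}+S_{i'j}+w_{k+1}\le(1+4t^3)\,w_{k+1}\le2w_{k+1}.\qquad∎
$$

### A.4 Proof of Proposition 3

Let $\rho$ be the sum of the two residuals, and sum $\gamma$ over cells. The gradient of the objective in (4) is $(a-\bar P\mathbf 1,\ b-\bar P^\top\mathbf 1)$. At the optimum, a coordinate with nonzero derivative equals $r_k$ times the sign of that derivative. With $U=a(A)+b(B)-2|\gamma|$, it follows that
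$$
r_k\rho=\langle a-\bar P\mathbf 1,u\rangle+\langle b-\bar P^\top\mathbf 1,v\rangle\le r_kU+\sum_{I,J}(\gamma_{IJ}-\bar P_{IJ})(u_I+v_J).
$$
Substitute $u_I+v_J=S_{IJ}+\varepsilon\log(\bar P_{IJ}/(a_Ib_J))$. The slack terms contribute at most $2s_k|\gamma|$.

For the logarithmic terms, use the nonnegative convex function
$$
F(Q)=\sum_{I,J}\Big(Q_{IJ}\log\frac{Q_{IJ}}{a_Ib_J}-Q_{IJ}+a_Ib_J\Big).
$$
These terms equal $\varepsilon\langle\nabla F(\bar P),\gamma-\bar P\rangle$, which is at most $\varepsilon F(\gamma)$. Since $\gamma_{IJ}\le a_I$ and $b_J\ge t/N$,
$$
F(\gamma)\le|\gamma|\log(N/t)+a(A)b(B).
$$
Divide by $r_k$, and use $s_k/r_k=t$, $\varepsilon/r_k\le t$ and $|\gamma|\le a(A)$. ∎

### A.5 Proof of Theorem 2

**Number of cells.** A piece that is not a leaf has $O(t^{-6(d+1)})$ cells. A leaf at level $L$ has $w_L/(t\varepsilon)\le d\,t^{-15}$, and so has $O(t^{-15(d+1)})$ cells.

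A leaf at an earlier level has $\operatorname{vol}K=O(t^{-4d}/N)$, and $K$ contains a ball of radius $\sqrt\varepsilon$. Hence $b(B)=O(\Lambda t^{-4d}/N)$. If the leaf is kept, then $a(A)\le b(B)/t$. Every remaining point weighs at least $t/N$, and $\Lambda\le1/t$. The leaf therefore has $t^{-O(1)}$ points.

**Work per piece.** The transportation problem (6) and its dual (2) take time polynomial in the number of cells. So do the search over the distinct shifts and the polytope computations, since $d$ is fixed.

We solve (4) to additive accuracy $\xi=\varepsilon(t/N)^4$ by the ellipsoid method. By Proposition 3, the optimal matrix $\bar P$ has mass $O(1)$. All feasible points within distance $(t\varepsilon/N)^{O(1)}$ of an optimum thus have the required accuracy. The number of steps is polynomial in the number of cells and $\log(N/(t\varepsilon))$.

If $Q$ is the computed matrix, first-order optimality gives
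$$
\varepsilon\sum_{I,J}\Big(\bar P_{IJ}\log\frac{\bar P_{IJ}}{Q_{IJ}}-\bar P_{IJ}+Q_{IJ}\Big)\le\xi.
$$
Each summand is at least $(\sqrt{\bar P_{IJ}}-\sqrt{Q_{IJ}})^2$. By Cauchy–Schwarz, $\|Q-\bar P\|_1=O(t/N)$. There are at most $N$ leaves, so these errors total $O(t)$.

**A partial plan that reaches the leaves.** Start from $a\otimes b$, restricted to the points kept in step 1. It is $s_0$-tight and has mass at least $1-t$. In each piece that is not a leaf, replace it as in Proposition 2, and then restrict it to the children.

By Theorem 1(iii), the level-$k$ pieces have total volume at most $\Gamma_0^k$, for a constant $\Gamma_0\ge2$. Level $k$ therefore loses mass at most $t+O(\Lambda t\Gamma_0^k)$. A discarded leaf carries mass at most $b(B)<t\,a(A)$, so these leaves lose at most $t$ in total.

We obtain a partial plan $\gamma$ on the kept leaves that is $s_k$-tight on each level-$k$ leaf before that leaf is solved. It satisfies
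$$
1-|\gamma|=O(\Lambda t\,\Gamma_0^L). \tag{10}
$$

**Pairs outside the leaves.** Suppose that $x_i$ and $y_j$ are never discarded and are separated at level $k$. At that time $S_{ij}\ge r_k/2$. Each of their potentials later changes by at most $\sum_{l>k}2r_l\le3tr_k$. The final slack is therefore at least $r_k/4\ge\varepsilon/(4t)$.

Every final potential is at most $3r_0$. A pair with a discarded endpoint thus has slack at least $r_0\ge\varepsilon/t$. Since $\sum_{ij}a_ib_j=1$, the entries of $P$ outside the kept leaves have total mass at most $e^{-1/(4t)}\le t$.

**Pairs inside the leaves.** The matrix $Q_{IJ}a_ib_j/(a_Ib_J)$ has the same residuals as $Q$. The true entry $P_{ij}$ differs from it by a factor between $e^{-t}$ and $e^t$, because the cells have resolution $t\varepsilon$.

Sum Proposition 3 over the kept leaves, and add the weights of the discarded points. This gives
$$
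\|P\mathbf 1-a\|_1+\|P^\top\mathbf 1-b\|_1\le2-2|\gamma|+O\big(t\log(N/t)\big).
$$
Together with (10), this proves (5). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 3

For (a)–(c), put $c=\delta/(4\Gamma)$, and let $1/t$ be the least perfect square that is at least $N^{2c}$. Then $L\le\kappa/(2c)$ and $t^{-\Gamma}=O(N^{\delta/2})$. For large $N$, Theorem 2 applies and gives
$$
R=O\big(N^{-2c}(\Lambda+\log N)\big)\le\Lambda N^{-c}\le\tau.
$$

**(a)** Each point stores its potential, the name of its piece and the parallelepiped. A level is carried out as follows.

1. Sort by piece, compute the masses, and distribute a base point $x_0$ with its potential.
2. Let each point compute its cell from (1). Sort by cell and form the summaries.
3. Place the summaries of each piece on one machine and process the piece there.
4. Return to every point the increment and the child of its cell.

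These steps use a constant number of sorts and prefix sums on $O(N)$ words. There are $O(1)$ levels, each with at most $N$ pieces, so the stated bounds follow.

For fixed-point inputs, take vertex solutions of (2). Their entries are signed sums of slacks and $r_k$, so the potentials keep a common denominator of $O(\log N)$ bits. The parallelepipeds come from linear systems of constant size, and $\sqrt\theta$ is rational. Their bit lengths thus grow by a constant factor per level. Rounding the final potentials to accuracy $t\varepsilon$ changes $R$ by $O(t)$. All messages therefore use words of $O(\log N)$ bits.

**(b)** Call a piece *large* if it has more than $N/p^2$ points. A level has at most $p^2$ large pieces. Process them without moving points: every machine sends its partial summaries to a coordinator, which returns the increments and children. This costs $O(p^3t^{-\Gamma})$ words per level.

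When no unprocessed large piece remains, assign the remaining pieces one at a time to a least loaded machine. No load exceeds $N/p+N/p^2$. Move the points and finish Algorithm 1 locally.

**(c)** Store the decisions only for the pieces that contain the requested point. They determine whether a streamed point belongs to the current piece, and its current potential if it does. A constant number of passes then produces the summaries for the next level. Break all ties by point index, so that all requests agree.

**(d)** Let $1/t$ be the least perfect square that is at least $(\Lambda/\tau)\exp((\log N)^{2/3})$. Then $L\le\kappa(\log N)^{1/3}$, and (5) is at most $\tau$ for large $N$. Since $1/t=N^{o(1)}$, the total work is $N^{1+o(1)}$. ∎

### B.2 Proof of Theorem 4

Run Algorithm 1 with $\varepsilon=1/(n\Delta^2)$ and with $t$ as in Appendix B.1. In each kept leaf, replace (4) by a coarse update of resolution $\eta=t\varepsilon$.

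Cell masses are multiples of $1/n$, so (6) has an optimal solution $\gamma'$ with entries in $\frac1n\mathbb Z$. Match $n\gamma'_{IJ}$ points of $I$ to as many points of $J$, using each point at most once. Sorting and prefix sums do this. By (10) and Proposition 2, the matching $M$ has at least $(1-\tau)n$ pairs.

The slack is nonnegative between all kept points. Within a leaf this is Proposition 2, and between leaves it is the margin estimate of Appendix A.5. On $M$ the slack is at most $2t\varepsilon$.

Let $M'$ be another perfect matching of the same points. The potentials cancel in the difference of the costs, so
$$
\operatorname{cost}(M)-\operatorname{cost}(M')\le2t\varepsilon n<\Delta^{-2}.
$$
Here cost is the sum of squared distances. Both costs are multiples of $\Delta^{-2}$, so $M$ is optimal. ∎

### B.3 Proof of Proposition 4

Fix $f$. The column of a target $y$ is proportional to $\exp((f_i-\|x_i-y\|^2)/\varepsilon)$, whatever $g$ is. Call $y$ *shared* if no entry exceeds half of the column sum.

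**Few locations are shared.** At a shared location, the two largest scores $f_i-\|x_i-y\|^2$ differ by at most $\varepsilon\log n$. The difference of two scores is affine in the first coordinate of $y$, with slope at least $2/n$ in absolute value. That coordinate therefore lies in one of at most $n^2$ intervals of length $\varepsilon n\log n$. For large $n$, a random grid point is shared with probability at most $1/n$.

**A small residual forces sharing.** Suppose that $R\le1/12$ and that $q$ targets are not shared. Their columns have total mass at least $4q/n-1/12$. At least half of this mass lies in at most $q$ rows, and those rows have total mass at most $q/n+1/12$. Hence $q\le n/8=m/2$.

A fixed $f$ thus succeeds only if at least $m/2$ targets are shared, which has probability at most $2^mn^{-m/2}$. Fix the random bits of the protocol so that it still succeeds with probability at least $1/2$ over $Y$. If it communicates at most $h$ bits, it has at most $2^{h+1}$ possible outputs $f$. A union bound gives
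$$
h\ge\tfrac m2\log_2n-m-2=\Omega(N\log N).\qquad∎
$$
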